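# A block-wise subspace correction method for the finite neuron method: near-optimal training from every initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that the finite neuron method can be trained to near-global optimality by updating a bounded number of neurons at a time. For every $\varepsilon>0$ there is a block size $p$, independent of the width and of the solution, with the following property. If no change of $p$ neurons improves a shallow ReLU$^k$ network with $N$ neurons, then this network is at least as accurate as every network with $(1-\varepsilon)N$ neurons. The corresponding subspace correction method approaches this accuracy at a linear rate from every initialization. The result covers function approximation and second-order elliptic equations on an interval and on spheres of any dimension. It needs no smoothness of the solution, no separation of the neurons, and no bound on the weights. On a bounded Lipschitz domain, a stabilized energy yields optimal Sobolev rates. We also show that single-neuron updates do not suffice, that the extra neurons are necessary, and that without stabilization the result fails on the L-shaped domain for every fixed overparametrization ratio.

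## 1. Introduction

Shallow ReLU$^k$ networks have better approximation rates than finite elements of the same degree in dimension two and higher [12, 21]. The finite neuron method [25] seeks to exploit this by minimizing the energy of a partial differential equation (PDE) over such networks. Its error analysis concerns global minimizers, but the energy is nonconvex in the parameters. Spurious local minima exist [18], and gradient descent on a wide network can be attracted to a much narrower one [26].

Park, Xu, and Xu [17] proposed the Neuron-wise Parallel Subspace Correction Method (NPSC), which alternates between solving for the linear layer and optimizing each neuron separately. It outperformed gradient-based methods in their experiments. They left its convergence analysis open, and asked for a training algorithm that is more accurate than classical adaptive methods whatever the initialization.

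Existing guarantees are of a different kind. The orthogonal greedy algorithm [20] and fixed hidden layers [12] attain optimal worst-case rates over smoothness classes. They do not compare the result with the best network for the solution at hand. The analysis of alternating minimization in [16] assumes directional convexity and a uniformly positive Gram matrix. Comparisons with the best $n$-term approximation are known for greedy and replacement algorithms under incoherence or bounded restricted condition numbers [2, 14, 15, 19]. These hypotheses fail for neurons, which can be arbitrarily close to each other.

Our aim is to obtain such a comparison for the finite neuron method. We replace the single neurons of NPSC by blocks of $p=p(\varepsilon)$ neurons. For every solution $u$ and every initial network $U^{(0)}$ of width $N$, the resulting iterates satisfy
$$
\|u-U^{(t)}\|_a^2\le \inf_{v\in\Sigma_n}\|u-v\|_a^2+e^{-t/(6N)}\|u-U^{(0)}\|_a^2,\qquad n=\lfloor(1-\varepsilon)N\rfloor. \tag{1.1}
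$$
Here $\Sigma_n$ is the set of networks with $n$ neurons and $\|\cdot\|_a$ is the energy norm. The constant in front of the infimum is one. For ReLU networks on an interval, the limiting error is therefore at most that of linear finite elements on the best mesh with $n-2$ interior nodes. To our knowledge, (1.1) is the first estimate of this type for a block coordinate method on neural networks.

The proof follows the stable decomposition approach to subspace correction [23, 24]. The main step splits an arbitrary network into almost orthogonal pieces of bounded width, using only a small fraction of additional neurons.

Several ideas come from other fields. Comparing a local and a global optimum through separators and balanced groups is the method of Cohen-Addad and Mathieu [6] and of Bandyapadhyay and Varadarajan [5] for geometric clustering. These are the closest earlier results. There the cost is a sum of nonnegative local terms, whereas neurons have global support and can cancel. We handle this with an almost diagonal multilevel expansion in the spirit of [7, 9], and with the shifting technique of [1, 4].

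The paper is organized as follows. Section 2 states the model problem and exhibits bad fixed points of NPSC. Section 3 constructs the splitting. Section 4 presents the method and proves the main results. Section 5 gives counterexamples, and Section 6 concludes.

## 2. Finite neuron method

In this section, we fix the setting and explain why single-neuron updates are not enough.

### 2.1. Model problem

Let $k\ge1$ be an integer, $\sigma_k(t)=\max\{0,t\}^k$, and $m\in\{0,1\}$. We mainly consider two cases:

- **(I)** $\Omega=(0,1)$ and $d=1$;
- **(S)** $\Omega=\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge1$.

We write $\tilde x=(x,1)$ on a Euclidean domain and $\tilde x=x$ on the sphere. A network with $N$ neurons is a sum
$$
U(x)=\sum_{i=1}^N a_i\sigma_k(\theta_i\cdot\tilde x),\qquad a_i\in\mathbb R,\quad\theta_i\in\mathbb R^{d+1},
$$
understood together with its parameters. The set of these functions is $\Sigma_N$, and $\Sigma_0=\{0\}$.

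Let $V=H^m(\Omega)$, $f\in V'$, and $\alpha\in L^\infty(\Omega)$ with $\alpha\ge\alpha_0>0$. The energy is
$$
E(v)=\tfrac12a(v,v)-\langle f,v\rangle,\qquad
a(v,w)=\begin{cases}\int_\Omega\alpha vw,&m=0,\\ \int_\Omega(\alpha\nabla v\cdot\nabla w+vw),&m=1.\end{cases} \tag{2.1}
$$
Its minimizer $u\in V$ satisfies $E(v)-E(u)=\frac12\|u-v\|_a^2$. We put $E_n=\inf_{\Sigma_n}E$. By homogeneity, case (S) with $m=0$ includes the population loss of bias-free networks with Gaussian inputs.

Let $\mathcal N_p(U)$ be the set of networks obtained from $U$ by changing $(a_i,\theta_i)$ for at most $p$ indices, and let
$$
\Gamma_p(U)=E(U)-\inf_{\mathcal N_p(U)}E .
$$
We call $U$ a *$p$-block minimizer* if $\Gamma_p(U)=0$. In Sections 3 and 4, constants $C,c>0$ depend only on $k$, $m$, $\Omega$, and $\alpha$.

### 2.2. Bad neuron-wise minima

A single knot gains little from a narrow peak, as has also been observed in spline regression [27]. This produces arbitrarily bad fixed points.

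**Proposition 2.1.** *Consider case (I) with $k=1$ and $\alpha=1$. For all $N\ge1$ and $\gamma>0$ there are $u\in V$ and $U\in\Sigma_N$ with*
$$
\|u-U\|_a=1,\qquad \inf_{v\in\Sigma_5}\|u-v\|_a\le\gamma,
$$
*such that $E(U')>E(U)$ for every function $U'\ne U$ obtained by changing the whole linear layer and one $\theta_i$. In particular, $U$ is a fixed point of NPSC.*

*Proof.* Let $U=\tau\sum_{i=1}^N\sigma_1(x-\frac{i}{2N+2})$, with $\tau>0$ so small that $\|U\|_a\le\gamma$. Let $J=[\frac34,\frac34+h]$ with $h\le\frac18$. Let $\zeta$ be the linear spline supported in $J$ with values proportional to $(0,1,-2,1,0)$ at five equally spaced knots, normalized by $\|\zeta\|_a=1$. Put $u=U+\zeta$ and $z=U'-U$, so that
$$
E(U')-E(U)=\tfrac12\|z\|_a^2-a(\zeta,z).
$$

If $z$ is affine on $J$, then $a(\zeta,z)=0$. Otherwise the moved neuron has its knot in $J$. Then $U'$ lacks one knot of $U$, so $\|z\|_a\ge c$ with $c>0$ independent of $h$. Moreover, $z$ has only one knot in $(\frac12,1)$, which gives $\|z\|_{W^{1,\infty}(J)}\le C\|z\|_a$. Hence $|a(\zeta,z)|\le C\sqrt h\,\|z\|_a$, and the claim follows for small $h$. ∎

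## 3. Stable splitting of networks

In this section, we decompose a network into almost orthogonal pieces while keeping track of the number of neurons.

**Definition 3.1.** A norm $\|\cdot\|$ on $V$ with inner product $(\cdot,\cdot)$ *splits networks* if for every $\delta\in(0,1)$ there are integers $L,L'$ with the following property. Let $w=\sum_{l=1}^M\psi_l\neq0$, where $\psi_l=a_l\sigma_k(\theta_l\cdot\tilde x)$. Then there are a partition of $\{1,\dots,M\}$ into finitely many, possibly empty, sets $X_i$, integers $b_i\ge0$, and functions $w_i$ such that
$$
w=\sum_iw_i,\qquad w_i-\sum_{l\in X_i}\psi_l\in\Sigma_{b_i},
$$
and

- **(a)** $|X_i|+b_i\le L$ for all $i$, and $\sum_ib_i\le\delta M+L'$;
- **(b)** $\sum_i\|w_i\|^2\le(1+\delta)\|w\|^2$;
- **(c)** for every partition of the indices $i$ into groups $G$ of size at most $2L+1$,
$$
\sum_G\ \sum_{i,i'\in G,\ i\ne i'}|(w_i,w_{i'})|\le\delta\|w\|^2 .
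$$

We first dispose of repeated neurons. Call two neurons equivalent if they have the same hyperplane meeting $\Omega$, or if neither has such a hyperplane. A sum of equivalent neurons can be written with $k+1$ neurons of the same class. Set
$$
L_0=\lceil 6(k+1)/\delta\rceil .
$$
If a class has $M'>L_0$ members, replace them by these $k+1$ neurons and split the shorter network. Afterwards, count the replacements in $b_i$ instead of $X_i$. Distribute the original members over $\lceil M'/L_0\rceil$ new sets $X_i$ of size at most $L_0$, with $w_i=0$ and $b_i=k+1$. This increases $\sum b_i$ by at most $\delta M'/2$.

It therefore suffices to treat networks whose classes have at most $L_0$ members, provided that we obtain $L\ge L_0+k+1$ and $\sum b_i\le\delta M/2+L'$.

### 3.1. The interval

**Theorem 3.2.** *In case (I), the norm $\|\cdot\|_a$ splits networks with $L=O(\delta^{-1})$ and $L'=O(\delta^{-2})$.*

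*Proof.* Put $b_i=3(k+1)$, $L=2L_0+3(k+1)$, and $\lambda=\min\{1,\alpha_0\delta/(4L)\}$. Choose $0=y_0<\dots<y_I=1$, avoiding the interior knots, so that each $J_i=(y_{i-1},y_i)$ has length at most $\lambda$ and contains the knots of at most $2L_0$ neurons. This is possible with $I\le M/L_0+C/\lambda$. Let $X_i$ consist of these neurons, and let $X_0$ consist of those without a knot in $\Omega$. Then (a) holds in the required form.

Near $y_i$, $0<i<I$, the function $w^{(m)}$ is a polynomial $P_i$ of degree at most $k-m$. For small $\gamma>0$, let $H_i$ be the combination of $(x-y_i+\nu\gamma)_+^{k-m}$, $0\le\nu\le k-m$, that equals $P_i$ for $x>y_i$. By scaling, $H_i$ is bounded on $(0,y_i)$ uniformly in $\gamma$. Let $W_i$ equal $H_i$ on $(0,y_i)$ and $w^{(m)}$ on $(y_i,1)$, and put $W_0=w^{(m)}$ and $W_I=0$. Define
$$
w_i^{(m)}=W_{i-1}-W_i,\qquad 1\le i\le I .
$$
If $m=0$, take $w_0=0$. If $m=1$, let $w_1,\dots,w_I$ have mean zero and let $w_0$ be the mean of $w$. Then $\sum w_i=w$. Each difference $w_i-\sum_{X_i}\psi_l$ is a polynomial of degree at most $k$ plus at most $2(k+1)$ truncated powers, so it lies in $\Sigma_{b_i}$.

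As $\gamma\to0$, we have $w_i^{(m)}\to w^{(m)}\mathbf 1_{J_i}$ in $L^2$ for $i\ge1$. These limits have disjoint supports, which proves (b) and (c) for $m=0$ and small $\gamma$.

For $m=1$, the same argument handles the leading part of $a$. In addition, $\|w_i\|_{L^2}\le\|w_i'\|_{L^1}$ for $i\ge1$, so
$$
\limsup_{\gamma\to0}\sum_{i\ge1}\|w_i\|_{L^2}^2\le\lambda\|w'\|_{L^2}^2\le\frac{\delta}{4L}\|w\|_a^2 .
$$
The constant $w_0$ is orthogonal to the other pieces, and $\|w_0\|_a\le\|w\|_{L^2}$. The $L^2$ cross terms in (c) total at most $2L\sum_{i\ge1}\|w_i\|_{L^2}^2$. Hence (b) and (c) hold for small $\gamma$. ∎

### 3.2. The sphere

In higher dimensions, restricting a network to a subdomain does not give a network, so we cut in parameter space instead. Assume $\alpha\in C^\infty(\mathbb S^d)$ and put
$$
\beta=k-m+\tfrac12,\qquad s=\beta+\tfrac d2,\qquad q=2\beta+d+2,\qquad \rho(\theta,\eta)=\min_\pm|\theta\pm\eta| .
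$$
For $l\ge0$, let $\hat\sigma_l(t)=\frac12\operatorname{sgn}(t)t^l$. For $\theta\in\mathbb S^d$, let
$$
g_\theta(x)=\hat\sigma_k(\theta\cdot x)=\sigma_k(\theta\cdot x)-\tfrac12(\theta\cdot x)^k .
$$
The map $\theta\mapsto g_\theta$ is continuous into $V$. Every homogeneous polynomial of degree $k$ is a combination of boundedly many powers $(\theta\cdot x)^k$, and hence a network with at most $C$ neurons.

For a finite signed measure $\mu$, put $T\mu=\int g_\theta\,d\mu(\theta)$. By the Funk–Hecke formula, $T$ acts on spherical harmonics of degree $\ell$ by a scalar. For $\ell\equiv k+1\pmod2$, the modulus of this scalar is comparable to $(1+\ell)^{-k-(d+1)/2}$; see [3, Appendix D.2] and [13, Section 2.2]. Thus
$$
T:H^{r-m-s}(\mathbb S^d)\to H^r(\mathbb S^d)\ \text{ is an isomorphism on distributions of parity }(-1)^{k+1}. \tag{3.1}
$$

The following lemma is proved in Appendix A.

**Lemma 3.3.** *(i) For each $j\ge0$ there are a $c2^{-j}$-separated set $Y_j\subset\mathbb S^d$ and smooth functions $\chi_{j,y}$ and $\varphi_{j,y}$, $y\in Y_j$, supported in $B(y,2^{-j})$ and $B(y,2^{1-j})$, respectively. Their derivatives of order $\nu\ge0$ are bounded by $C_\nu2^{j\nu}$. On $\mathbb S^d$ they satisfy $\sum_y\chi_{j,y}=1$, and $\sum_yP(y)\varphi_{j,y}=P$ for all polynomials $P$ of degree less than $q$.*

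*(ii) Let $\theta,z\in\mathbb S^d$ and $0<h\le5$. On $\mathbb S^d\cap B(z,h)$, the function $\eta\mapsto a(g_\theta,g_\eta)$ differs from a polynomial of degree less than $q$ by at most*
$$
Ch^{2\beta}\bigl(1+\rho(\theta,z)/h\bigr)^{-d-2}.
$$
*The same bound holds for $\eta\mapsto a(P,g_\eta)$ if $P$ is a homogeneous polynomial of degree $k$ with $\|P\|_a\le1$.*

Let $w=T\mu+P$, where $\mu$ has parity $(-1)^{k+1}$ and $P$ is a homogeneous polynomial of degree $k$. Define $\Pi_j\mu=\sum_y\langle\mu,\varphi_{j,y}\rangle\delta_y$, with $\Pi_{-1}=0$ and $Y_{-1}=\emptyset$. For an index $Q=(j,z)$ with $z\in Y_j$, put
$$
\mu_Q=(\Pi_j-\Pi_{j-1})(\chi_Q\mu),\qquad w_Q=T\mu_Q,\qquad c_Q=2^{-j\beta}\|\mu_Q\|_{\rm TV}.
$$
For one index $Q_0$ of level zero, add $P$ to $w_{Q_0}$ and $\|P\|_a$ to $c_{Q_0}$.

The measure $\mu_Q$ is supported in $Z_Q=(Y_j\cup Y_{j-1})\cap B(z,5\cdot2^{-j})$, a set of at most $C$ points. For $j\ge1$, it annihilates polynomials of degree less than $q$. For $Q'=(j',z')$ with $j'\ge j$, we write
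$$
\Lambda(Q,Q')=(1+j'-j)\bigl(1+2^{j'}\rho(Z_Q,z')\bigr).
$$

**Lemma 3.4.** *We have $\sum_Qc_Q^2\le C\|w\|_a^2$. For every set $\mathcal Q$ of indices,*
$$
\sum_{Q,Q'\in\mathcal Q,\ j\le j'}\Lambda(Q,Q')\,|a(w_Q,w_{Q'})|\le C\sum_{Q\in\mathcal Q}c_Q^2 . \tag{3.2}
$$
*The series $\sum_Qw_Q$ converges unconditionally to $w$.*

*Proof.* The functions $T\mu$ and $P$ have opposite parity, so (3.1) gives $\|\mu\|_{H^{-s}}+\|P\|_a\le C\|w\|_a$. The norm $\|\mu_Q\|_{\rm TV}$ is bounded by a sum of at most $C$ terms $|\langle\mu,\phi_Q\rangle|$, where $\phi_Q$ is $\chi_Q\varphi_{j,y}$ or $\chi_Q\varphi_{j-1,y}$.

Choose one such $\phi_Q$ for each $Q$. For a finitely supported sequence $(t_Q)$, put $F_j=\sum_zt_Q2^{-j\beta}\phi_Q$ and $\tau_j^2=\sum_zt_Q^2$. Since $2s$ is an integer, bounded overlap gives $\|F_j\|_{L^2}\le C2^{-js}\tau_j$ and $\|F_j\|_{H^{2s}}\le C2^{js}\tau_j$. Hence
$$
|(F_j,F_{j'})_{H^s}|\le C2^{-s|j-j'|}\tau_j\tau_{j'},\qquad \Big\|\sum_jF_j\Big\|_{H^s}^2\le C\sum_Qt_Q^2 .
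$$
The first assertion follows by duality.

For $j\le j'$, Lemma 3.3(ii) with $h=5\cdot2^{-j'}$ yields
$$
|a(w_Q,w_{Q'})|\le Cc_Qc_{Q'}2^{-\beta(j'-j)}\bigl(1+2^{j'}\rho(Z_Q,z')\bigr)^{-d-2}.
$$
When $j'=0$, this is just the Cauchy–Schwarz inequality. For fixed $j\le j'$, the sums of $(1+2^{j'}\rho(Z_Q,z'))^{-d-1}$ over $z'\in Y_{j'}$ and over $z\in Y_j$ are both bounded by $C$. The first bound uses $|Z_Q|\le C$, and the second uses $1+2^j\rho(z,z')\le C(1+2^{j'}\rho(Z_Q,z'))$. Since $\sum_{\nu\ge0}(1+\nu)2^{-\beta\nu}<\infty$, Schur's test proves (3.2).

Unconditional convergence follows from (3.2). The sum over $j\le J$ equals $T\Pi_J\mu+P$, which tends to $w$ by the uniform continuity of $\theta\mapsto g_\theta$. ∎

We group the terms $w_Q$ by means of a grid. Let $D\ge2$ and $K\ge3$, and let $F\subset\mathbb R^D$ be finite. Consider a nested sequence of grids of half-open cubes, each grid finer than the previous one by the factor $2^K$. A *cell* is a cube of one of these grids that meets $F$. Two cells are *adjacent* if they lie in the same or consecutive grids and their distance is at most the larger side length. The next lemma is proved in Appendix B.

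**Lemma 3.5.** *There is $C=C(D)$ such that, for every integer $H\ge2^{CK}$, the cells can be partitioned into at most $1+2|F|/H$ classes with the following properties. Call a cell a boundary cell if it is adjacent to a cell of another class.*

1. *All sufficiently small cells containing a given point of $F$ lie in one class, to which the point is assigned.*
2. *Each class has at most $CH$ assigned points and at most $CH$ boundary cells.*
3. *There are at most $2^{CK}H^{-1/D}|F|$ boundary cells in total.*

**Theorem 3.6.** *In case (S) with smooth $\alpha$, the norm $\|\cdot\|_a$ splits networks with $L\le e^{C/\delta}$ and $L'\le C$.*

*Proof.* Neurons with $\theta_l=0$ form one piece with $w_i=0$. Normalize the others so that $|\theta_l|=1$. Then $w=T\mu+P$ with
$$
\mu=\tfrac12\sum_la_l\bigl(\delta_{\theta_l}+(-1)^{k+1}\delta_{-\theta_l}\bigr).
$$
Let $X=\{\pm\theta_l\}$. We keep only the indices $Q=(j,z)$ for which $X\cap B(z,2^{-j})\ne\emptyset$, since $\mu_Q=0$ for the others. We choose $Q_0$ among them, and fix a point $x_Q$ in each such intersection.

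The map $\iota(\theta)=\theta\theta^{\mathsf T}$ takes values in $\mathbb R^D$, $D=(d+1)^2$, and satisfies
$$
\rho(\theta,\eta)\le|\iota(\theta)-\iota(\eta)|\le\sqrt2\,\rho(\theta,\eta).
$$
We put $F=\iota(X)$.

*Step 1: choice of the grids.* Choose a residue modulo $K$ and a shift in $[0,2^{2K})^D$, uniformly and independently. Let $\lambda(j)$ be the integer in $(j-2K,j-K]$ with the chosen residue. We use the shifted dyadic grids of side $2^{-\lambda(j)}$, $j\ge0$. To $Q=(j,z)$ we attach the cell of side $2^{-\lambda(j)}$ that contains $\iota(x_Q)$. Each cell is attached to at most $2^{CK}$ indices.

For $j\le j'$, the probability that $Q$ and $Q'$ have different cells is at most
$$
\frac{j'-j}{K}+C2^{j-K}\rho(x_Q,x_{Q'})\le\frac CK\Lambda(Q,Q').
$$
Take $K=\lceil C/\delta\rceil$ with $C$ large. By Lemma 3.4, some outcome satisfies
$$
\sum_{Q,Q'\text{ with different cells}}|a(w_Q,w_{Q'})|\le\delta\|w\|_a^2 .
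$$
Apply Lemma 3.5 to these grids, and let $w_i$ be the sum of the $w_Q$ whose cells lie in class $i$. Then $\sum_{i\ne i'}|a(w_i,w_{i'})|\le\delta\|w\|_a^2$, which gives (b) and (c).

*Step 2: counting neurons.* Let $X_i$ consist of those $l$ for which $\iota(\theta_l)$ is assigned to class $i$. Then $|X_i|\le CHL_0$. Let $\chi^i_j$ be the sum of the $\chi_Q$ of level $j$ whose cells lie in class $i$. Summation by parts gives
$$
\sum_{j\le J}(\Pi_j-\Pi_{j-1})(\chi_j^i\mu)=\Pi_J(\chi_J^i\mu)+\sum_{j<J}\Pi_j\bigl((\chi_j^i-\chi_{j+1}^i)\mu\bigr). \tag{3.3}
$$
For large $J$ and $x\in X$, property 1 shows that $\chi_J^i(x)$ is one if $\iota(x)$ is assigned to class $i$, and zero otherwise. Thus $T\Pi_J(\chi_J^i\mu)\to\sum_{l\in X_i}a_lg_{\theta_l}$.

Suppose that $\chi_j^i(x)\ne\chi_{j+1}^i(x)$ for some $x\in X$. Among the indices of levels $j$ and $j+1$ with $\chi_Q(x)\ne0$, one then has its cell in class $i$ and another does not. These two cells are adjacent because $K\ge3$, so the first is a boundary cell. The atoms of $\Pi_j\delta_x$ lie in $Y_j$, within $3\cdot2^{-j}$ of the center $z$ of the first index.

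Consequently, the last sum in (3.3) has only finitely many nonzero terms as $J\to\infty$. It has at most $2^{CK}n_i$ atoms, where $n_i$ is the number of boundary cells in class $i$. Replacing each $g_\theta$ by a neuron, and accounting for $P$, leaves one homogeneous polynomial of degree $k$. We may therefore take $b_i\le2^{CK}n_i+C$, and
$$
\sum_ib_i\le2^{CK}H^{-1/D}M+C(1+2M/H).
$$
The choice $H=\lceil(2^{C'K}/\delta)^D\rceil$, with $C'$ large, gives $\sum b_i\le\delta M/2+C$ and $|X_i|+b_i\le e^{C/\delta}$. ∎

## 4. Block-wise subspace correction method

In this section, we present the method and deduce its convergence from the splitting. It differs from NPSC in three respects: a local problem involves $p$ neurons, it includes their outer weights, and only the best local correction is accepted.

> **Algorithm 4.1.** Choose any $U^{(0)}\in\Sigma_N$. For $t=0,1,\dots$:
>
> 1. Solve for the linear layer, or take any other step that does not increase $E$.
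> 2. For all sets of $\min\{p,N\}$ neurons, in parallel, reduce $E$ over their parameters by at least half of the largest possible amount.
> 3. Let $U^{(t+1)}$ be the result of step 2 with the lowest energy.

### 4.1. Descent by one block

We allow any differentiable energy on $V$ that satisfies
$$
\tfrac12\|z\|^2\le E(y+z)-E(y)-\langle E'(y),z\rangle\le\tfrac\kappa2\|z\|^2,\qquad y,z\in V. \tag{4.1}
$$
The energy (2.1) satisfies this with $\|\cdot\|=\|\cdot\|_a$ and $\kappa=1$. Semilinear energies $\int_\Omega(\frac12|\nabla v|^2+\Phi(v))-\langle f,v\rangle$ with $1\le\Phi''\le\kappa$ are also covered.

**Theorem 4.1.** *Suppose that $\|\cdot\|$ splits networks and that (4.1) holds. For every $\varepsilon\in(0,1)$ there is $p$, depending only on $\varepsilon$, $\kappa$, and the norm, such that*
$$
\Gamma_p(U)\ge\frac{E(U)-E_n}{2\kappa N}\qquad\text{for all }N\ge1,\quad U\in\Sigma_N,\quad n\le\frac{(1-\varepsilon)N}{(2\kappa-1)^2}.
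$$

*Proof.* Put
$$
\delta=\frac{\varepsilon}{32\kappa^2},\qquad \eta=\frac{1-\varepsilon/2}{(2\kappa-1)^2},\qquad \tau=\frac1{2\kappa},\qquad p=\max\Big\{(2L+1)L,\Big\lceil\frac{L+L'}\delta\Big\rceil\Big\}.
$$
The case $N\le p$ is trivial. Let $N>p$, and let $v\in\Sigma_n$ satisfy $g:=E(U)-E(v)>0$. It suffices to show that $\Gamma_p(U)\ge\tau g/N$.

Split $w=v-U$, which has $N+n\le2N$ neurons. Write $X_i=S_i\cup S_i'$, where $S_i$ comes from $U$ and $S_i'$ from $v$. By (4.1),
$$
\langle E'(U),w\rangle\le-g-\tfrac12\|w\|^2 . \tag{4.2}
$$
Adding $tw_i$ to $U$ multiplies the outer weights in $S_i$ by $1-t$ and introduces at most $|S_i'|+b_i$ neurons. A full step $t=1$ frees the neurons in $S_i$. A damped step $t=\tau$ does not, but has a smaller quadratic cost. We combine the two.

*Step 1: step lengths.* Let $e_i(t)=t\langle E'(U),w_i\rangle+\frac\kappa2t^2\|w_i\|^2$. Minimize
$$
\sum_i\bigl(x_ie_i(1)+(1-x_i)e_i(\tau)\bigr)\quad\text{subject to}\quad 0\le x_i\le1,\quad\sum_ix_i|S_i|\ge\eta N .
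$$
The point $x_i\equiv\eta$ is feasible, and an optimal vertex has at most one fractional coordinate. Round that coordinate in a direction that does not increase the objective. With $m_r=\eta+(1-\eta)\tau^r$ and property (b), we obtain $t_i\in\{\tau,1\}$ such that
$$
\sum_ie_i(t_i)\le m_1\langle E'(U),w\rangle+\tfrac\kappa2m_2(1+\delta)\|w\|^2,\qquad \sum_{t_i=1}|S_i|\ge\eta N-L. \tag{4.3}
$$

*Step 2: balanced groups.* The integers $\nu_i=|S_i'|+b_i-|S_i|\mathbf 1_{t_i=1}$ lie in $[-L,L]$, and
$$
\sum_i\nu_i\le n+2\delta N+L'-\eta N+L\le-\frac{\varepsilon N}{8\kappa^2}+3\delta N<0 .
$$
Append copies of $+1$ until the sum is zero. A zero-sum list of integers in $[-L,L]$ can be ordered so that its partial sums stay in $[-L,L]$: whenever the current sum is nonzero, add a term of the opposite sign. By the pigeonhole principle, the list contains a nonempty zero-sum sublist of length at most $2L+1$.

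Remove such sublists repeatedly and discard the appended entries. This partitions the indices into groups $G$ with $|G|\le2L+1$ and $\sum_{i\in G}\nu_i\le0$.

Put $z_G=\sum_{i\in G}t_iw_i$. This correction frees at least as many neurons as it introduces, and touches at most $(2L+1)L$ neurons of $U$. Hence $U+z_G\in\mathcal N_p(U)$. If all $S_i$ with $i\in G$ are empty, the balance condition forces $z_G=0$. Thus at most $N$ groups have $z_G\ne0$.

*Step 3: energy.* By (4.1), property (c), (4.2), and (4.3),
$$
\begin{aligned}
\sum_G\bigl(E(U+z_G)-E(U)\bigr)&\le\sum_ie_i(t_i)+\tfrac{\kappa\delta}2\|w\|^2\\
&\le-m_1g-\tfrac12(m_1-\kappa m_2-2\kappa\delta)\|w\|^2 .
\end{aligned}
$$
A direct calculation gives
$$
m_1-\kappa m_2=\frac{1-\eta(2\kappa-1)^2}{4\kappa}=\frac{\varepsilon}{8\kappa}\ge2\kappa\delta .
$$
Since $m_1\ge\tau$, some group lowers the energy by at least $\tau g/N$. ∎

### 4.2. Convergence from every initialization

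We can now state the main result.

**Theorem 4.2.** *Consider (2.1) in case (I), or in case (S) with continuous $\alpha$. For every $\varepsilon\in(0,1)$ there is $p$, independent of $N$ and $f$, such that the following hold for all $n\le(1-\varepsilon)N$.*

1. *Every $U\in\Sigma_N$ satisfies $\Gamma_p(U)\ge(E(U)-E_n)/(3N)$.*
2. *Every $p$-block minimizer $U\in\Sigma_N$ satisfies $\|u-U\|_a\le\inf_{v\in\Sigma_n}\|u-v\|_a$.*
3. *The iterates of Algorithm 4.1 satisfy (1.1).*

*One can take $p=O(\varepsilon^{-3})$ in case (I), and $p\le e^{C/\varepsilon}$ in case (S) with smooth $\alpha$.*

*Proof.* In case (I), and in case (S) with smooth $\alpha$, combine Theorem 3.2 or 3.6 with Theorem 4.1 for $\kappa=1$. This gives assertion 1 and the bounds on $p$.

For continuous $\alpha$, let $\kappa=1+\varepsilon/12$ and choose a smooth $\tilde\alpha$ with $\tilde\alpha\le\alpha\le\kappa\tilde\alpha$. Then (4.1) holds in the energy norm of $\tilde\alpha$. Since $(1-\varepsilon)(2\kappa-1)^2\le1-\varepsilon/2$, Theorem 4.1 applies with $\varepsilon/2$ and again gives assertion 1.

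Assertion 2 is immediate. Assertion 1 also shows that each iteration multiplies $(E(U^{(t)})-E_n)_+$ by at most $1-1/(6N)$, which proves assertion 3. ∎

In particular, if $u$ is itself a network with $n$ neurons, then every $p$-block minimizer of width at least $n/(1-\varepsilon)$ equals $u$.

### 4.3. Bounded Lipschitz domains

Now consider (2.1) on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. For a function $U$ on $\mathbb S^d$, define
$$
(RU)(x)=|\tilde x|^kU(\tilde x/|\tilde x|),\qquad x\in\Omega .
$$
This maps a spherical network to the Euclidean network with the same parameters.

The operator $R$ has a right inverse $\mathcal E$ with values of parity $(-1)^{k+1}$, bounded from $H^r(\Omega)$ to $H^r(\mathbb S^d)$ for all $r\ge0$. To construct it, apply Stein's extension operator [22], multiply by a cutoff, lift to the upper hemisphere, and extend by parity. We train the parameters with the stabilized energy
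$$
\widetilde E(U)=E(RU)+\tfrac12\|U-\mathcal ERU\|_{H^m(\mathbb S^d)}^2,
$$
whose evaluation does not require knowledge of $u$.

**Corollary 4.3.** *There are $p$, $c$, and $C$, independent of $N$ and $f$, such that every $p$-block minimizer $U\in\Sigma_N$ of $\widetilde E$ satisfies*
$$
\|u-RU\|_{H^m(\Omega)}\le C\inf_{v\in\Sigma_{\lfloor cN\rfloor}}\|\mathcal Eu-v\|_{H^m(\mathbb S^d)} .
$$
*If $u\in H^r(\Omega)$ with $m\le r\le k+\frac{d+1}2$, the right side is at most $C_rN^{-(r-m)/d}\|u\|_{H^r(\Omega)}$. The iterates of Algorithm 4.1 for $\widetilde E$ satisfy the same bounds with the additional term $Ce^{-ct/N}\|\mathcal Eu-U^{(0)}\|_{H^m(\mathbb S^d)}$.*

*Proof.* With $e=U-\mathcal Eu$, we have
$$
\widetilde E(U)-\widetilde E(\mathcal Eu)=\tfrac12\|Re\|_a^2+\tfrac12\|e-\mathcal ERe\|_{H^m(\mathbb S^d)}^2\simeq\|e\|_{H^m(\mathbb S^d)}^2 .
$$
Thus (4.1) holds for some $\kappa$ in a multiple of the $H^m(\mathbb S^d)$ norm. Theorems 3.6 and 4.1 give the first bound and the assertion on the iterates.

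The approximation rate is due to [12]; we include a short proof. For $r=m+s=k+\frac{d+1}2$, (3.1) gives $\mathcal Eu=T\mu$ with $\|\mu\|_{L^2}\le C\|u\|_{H^r}$. Then $c_Q\le C2^{-js}\|\mu\|_{L^2(B(z,2^{-j}))}$, and (3.2) yields
$$
\|T\mu-T\Pi_J\mu\|_{H^m}\le C2^{-Js}\|u\|_{H^r}.
$$
The approximants lie in a fixed linear space of networks with $O(2^{Jd})$ neurons. Interpolation with the trivial case $r=m$ completes the proof. ∎

For $d\ge2$ and smooth $u$, this rate is faster than the order $N^{-(k+1-m)/d}$ of finite elements of degree $k$.

## 5. Counterexamples

In this section, we show that neither the additional neurons nor the stabilization can be dropped in general. Throughout, $k=1$ and $\alpha=1$.

### 5.1. Necessity of additional neurons

**Proposition 5.1.** *Consider case (I) with $m=1$. For every $p\ge1$ and all large $N$, there are $f$ and a $p$-block minimizer $U\in\Sigma_N$ with $E(U)>E_n$ for $n=\lfloor(1-\frac1{200p})N\rfloor$.*

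*Proof.* Let $q=N+1$ and $\eta=1/(9p)$. Divide $(0,1)$ into $2q$ equal cells. Let $y$ be the step function whose values on them satisfy
$$
y_1+y_2=0,\qquad y_{2i}-y_{2i-1}=1+\eta,\qquad y_{2i+1}-y_{2i}=1 .
$$
Define $U\in\Sigma_N$ by $U(0)=0$, with derivative equal to the mean of $y$ on each pair of cells $\{2i-1,2i\}$. Choose $f$ so that
$$
2\bigl(E(v)-E(U)\bigr)=\|y-v'\|_{L^2}^2-\|y-U'\|_{L^2}^2+\|v-U\|_{L^2}^2 .
$$
Measure squared errors in units of the cell length. The best constant on a run of $l$ cells then costs between $\phi(l)$ and $(1+\eta)^2\phi(l)$, where $\phi(l)=(l^3-l)/12$.

Let $v\in\mathcal N_p(U)$. The new breakpoints of $v'$ can be moved to cell boundaries without increasing $\|y-v'\|_{L^2}$. Together with the retained breakpoints, they define at most $q$ runs, which include all but $s\le3p$ of the original pairs. If $s>0$, the other runs, padded with empty ones, are $s$ runs of total length $2s$, not all of length two. Since $\phi(2)=\frac12$ and $\phi(l)\ge l-1$ for $l\ne2$, they cost at least
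$$
\frac{s+1}2\ge\frac{s(1+\eta)^2}2 .
$$
The right side is the cost of the pairs they replace. Hence $U$ is a $p$-block minimizer.

Now take the runs $\{1\},\{2,3\},\dots,\{2q\}$, and merge $j=\lfloor\eta q/12\rfloor$ disjoint couples of neighboring runs of length two. The cost is at most $q/2+6j$, whereas that of $U'$ is at least $q/2+\eta q$. Let $v'$ be the mean of $y$ on each of these runs, with $v(0)=0$. Then $v\in\Sigma_{N+2-j}$. Both $v$ and $U$ are within $C/q$ of the primitive of $y$, so
$$
2\bigl(E(v)-E(U)\bigr)\le-\eta/4+Cq^{-2}.
$$
For large $N$, this is negative and $N+2-j\le n$. ∎

Thus the block size in Theorem 4.2 must grow at least like $\varepsilon^{-1}$.

### 5.2. The L-shaped domain

**Theorem 5.2.** *Let $\Omega=(-1,1)^2\setminus[0,1)^2$ and $m\in\{0,1\}$. For all $p,A\ge1$, there are $f$, integers $n\ge1$ and $N\ge An$, and a $p$-block minimizer $U\in\Sigma_N$ of (2.1) with an optimal linear layer, such that $E(U)>E_n$.*

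*Proof.* The line $x_1+x_2=1$ touches $\overline\Omega$ at the two corners $e_1=(1,0)$ and $e_2=(0,1)$. We use neurons close to this line to encode a graph. Let
$$
\mathcal T=\{\xi:\ \xi_1<0,\ \xi_2<0,\ \xi_1+\xi_2>-1\}.
$$
For small $h>0$, the part of $\Omega$ where $x_1+x_2>1-h$ consists of the two tips $e_j+h\mathcal T$. For $z\in V$, put
$$
z_j(\xi)=h^{-1}z(e_j+h\xi),\qquad |z|_h=h^{m-2}\|z\|_a .
$$
The $L^2(\mathcal T)$ distance from $z_j$ to the constants is at most $C|z|_h$. If $z$ is supported in the tips, then $|z|_h\le C\sum_j\|z_j\|_{H^1(\mathcal T)}$.

For $s,t\in[0,\frac12]$, the neuron
$$
\psi_{s,t}(x)=\sigma_1\bigl(x_1+x_2-1+h(sx_1+tx_2)\bigr)
$$
is supported in the tips. As $h\to0$, its two rescalings converge in $H^1(\mathcal T)$ to $\sigma_1(\xi_1+\xi_2+s)$ and $\sigma_1(\xi_1+\xi_2+t)$.

Take a bipartite graph with $n-1$ vertices, $N\ge An$ edges, and no cycle of length at most $p$. Such graphs exist by [8]. Label the vertices by distinct numbers in $(0,\frac14)$, and choose edge weights $a_{st}$ that are linearly independent over $\mathbb Q$. Put
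$$
U=\sum_{\text{edges }(s,t)}a_{st}\psi_{s,t}.
$$
Let $B\subset\mathcal T\cap\{\xi_1+\xi_2<-\frac14\}$ be a closed disc centered at $(-\frac16,-\frac16)$.

*Claim.* There is $\gamma>0$ such that, for all small $h$, $|U'-U|_h\ge\gamma$ whenever $U'\in\mathcal N_p(U)$ has a neuron whose line meets $e_1+hB$.

Suppose otherwise. Along a sequence $h\to0$, we then have $|z|_h\to0$, where $z=U'-U$ consists of $\nu\le p$ new neurons minus $\nu$ removed ones. Pass to a subsequence on which the removed edges are fixed. We may also assume that, in each rescaled tip, the line of each neuron converges or leaves every bounded set. A neuron without a line is treated as in the second case.

Form a graph whose vertices are the pairs $(j,\mathcal L)$, where $\mathcal L$ is a limit line meeting $\mathcal T$ in tip $j$, together with one extra vertex $*$. Each neuron is an edge directed from its vertex in tip 1 to its vertex in tip 2, with $*$ replacing a missing vertex. Its weight is the jump, across its line, of its derivative normal to the limit line. If neither end is $*$, both limit lines are normal to $(1,1)$, so the weight is unambiguous. Loops at $*$ play no role.

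Fix a vertex $(j,\mathcal L)$ and a point of $\mathcal L\cap\mathcal T$ on no other limit line. On two small discs near this point, one on each side of $\mathcal L$, the function $z_j$ is eventually affine. The difference of its normal derivatives on these discs tends to zero, because $|z|_h\to0$. This difference is the total weight of the new edges at the vertex minus that of the removed edges.

Finite-dimensional subspaces are closed. Hence some flow on the new edges has the same divergence as the flow $(\sqrt2a_{st})$ on the removed edges at every vertex other than $*$. Total divergence is zero, so the same holds at $*$. The net removed flow out of each connected component of the graph of new edges is therefore zero. By rational independence, no removed edge joins two different components.

The removed edges form a forest with $\nu$ edges. One new edge has an end $(1,\mathcal L)$ with $\mathcal L\cap B\ne\emptyset$, and no removed edge touches this vertex. Adding that edge gives a forest with $\nu+1$ edges, each of whose ends are connected by new edges. This requires at least $\nu+1$ new edges, a contradiction. The claim is proved.

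Let $\phi\ge0$ be smooth, supported in $B$, and positive at its center. Put $\ell(z)=\int_{\mathcal T}z_1\Delta\phi$. Then $|\ell(z)|\le C|z|_h$, and $\ell$ vanishes on every neuron whose line misses $e_1+hB$. For small $h$, this includes all neurons of $U$. Choose $c>0$, independent of $h$, with $c|\ell(z)|\le\frac\gamma2|z|_h$. Define $f$ by
$$
h^{2m-4}\bigl(E(U+z)-E(U)\bigr)=\tfrac12|z|_h^2-c\,\ell(z). \tag{5.1}
$$
The linear layer of $U$ is then optimal, and by the claim $U$ is a $p$-block minimizer.

On the other hand, $v_0=\sum a_{st}(\psi_{s,0}+\psi_{0,t})$ needs only one neuron per vertex, and $|v_0-U|_h\to0$. Moreover, $|\psi_{1/3,0}|_h$ stays bounded and $\ell(\psi_{1/3,0})$ has a positive limit. For a fixed small $\lambda>0$, (5.1) shows that $v_0+\lambda\psi_{1/3,0}\in\Sigma_n$ has lower energy than $U$ once $h$ is small. ∎

## 6. Conclusion

We showed that, on intervals and spheres, bounded blocks of neurons and an arbitrarily small fraction of extra width remove the dependence of the finite neuron method on its initialization. The resulting networks compete with the best slightly narrower network for each individual solution. On Lipschitz domains, a stabilized energy gives optimal Sobolev rates, and the L-shaped domain shows that the unmodified energy can have bad block-wise minima.

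### 6.1. Limitations and future directions

Algorithm 4.1 is a theoretical method, and we have not tested it numerically. Each iteration examines all blocks. Its local problems have bounded dimension but are nonconvex, and they must be solved to within a factor two of the best decrease. We also assume exact integration.

The optimal block size is unknown. On the interval, our bounds leave a gap between $\varepsilon^{-1}$ and $\varepsilon^{-3}$. On spheres, our upper bound is exponential in $1/\varepsilon$, with a constant that depends on the dimension.

Finally, Theorem 5.2 uses the nonconvexity of the domain. We do not know whether Theorem 4.2 holds without stabilization on convex domains of dimension at least two.

## Appendix A. Proof of Lemma 3.3

**(i)** We use the norming set argument of [11]. In stereographic coordinates centered at $z$, a polynomial of degree less than $q$ on the sphere is a polynomial of degree at most $2q$ divided by $(1+|\xi|^2)^q$. By Markov's inequality, its derivatives of order $\nu$ on the cap $\mathbb S^d\cap B(z,2^{-j})$ are bounded by $C_\nu2^{j\nu}$ times its maximum on that cap.

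Let $Y_j$ be a maximal $c2^{-j}$-separated set. For small $c$, the maximum on the cap is at most twice the maximum on $Y_j\cap B(z,2^{-j})$. This set has at most $C$ points. Hence the polynomial least squares fit $\mathcal P_zF$ to data $F$ on it is bounded on the cap by $C\max|F|$, with the corresponding derivative bounds.

Let $(\chi_{j,z})$ be a standard smooth partition of unity subordinate to these caps. The identity
$$
\sum_{y\in Y_j}F(y)\varphi_{j,y}=\sum_{z\in Y_j}\chi_{j,z}\,\mathcal P_zF
$$
defines functions $\varphi_{j,y}$ with all the required properties.

**(ii)** For smooth $\varrho$ and $\frac12\le|\eta|\le2$, put
$$
\mathcal K_{l,\varrho}(\eta)=\int_{\mathbb S^d}\varrho(x)\,\hat\sigma_l(\theta\cdot x)\,\hat\sigma_l(\eta\cdot x)\,dx .
$$
For $\eta\in\mathbb S^d$, we have $a(g_\theta,g_\eta)=\mathcal K(\eta)$, where
$$
\mathcal K=\mathcal K_{k,\alpha}\quad(m=0),\qquad
\mathcal K=k^2(\theta\cdot\eta)\,\mathcal K_{k-1,\alpha}+\mathcal K_{k,1-k^2\alpha}\quad(m=1).
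$$

Write $e=\eta/|\eta|$ and $y=\theta-(\theta\cdot e)e$, so that $|y|\simeq t:=\operatorname{dist}(\eta,\mathbb R\theta)$. Derivatives of $\mathcal K_{l,\varrho}$ of order at most $l$ are bounded. Since $\hat\sigma_l^{(l+1)}=l!\,\delta_0$, the weak derivatives of order $|\gamma|=l+1$ are
$$
\partial^\gamma\mathcal K_{l,\varrho}(\eta)=\frac{l!}{|\eta|}\,|y|^l\,\Phi_\gamma\Big(e,\frac y{|y|}\Big),\qquad
\Phi_\gamma(e,\zeta)=\int_{\mathbb S^d\cap e^\perp}x^\gamma\varrho(x)\,\hat\sigma_l(\zeta\cdot x)\,dx .
$$
The function $\Phi_\gamma$ is smooth on the compact manifold of orthonormal pairs. Indeed, an orthogonal change of variables that takes a fixed pair to $(e,\zeta)$ moves all dependence on $(e,\zeta)$ into the smooth factor $x^\gamma\varrho$.

By the chain rule, $\nu$ further derivatives are $O(t^{l-\nu})$ off the line $\mathbb R\theta$. Those with $\nu<l$ extend continuously by zero to this line. Hence $\mathcal K_{l,\varrho}\in W^{2l+1,\infty}$, uniformly in $\theta$. Consequently, $\mathcal K\in W^{2\beta,\infty}$, and its derivatives of order $q$ are $O(t^{2\beta-q})=O(t^{-d-2})$.

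If $h\ge\frac14$, take the zero polynomial. Otherwise take the Taylor polynomial at $z$, of degree $2\beta-1$ if $\rho(\theta,z)\le4h$ and of degree $q-1$ if not. In the last case $t\ge c\rho(\theta,z)$ on $B(z,h)$. This proves the stated bound.

Finally, integration by parts gives $a(P,g_\eta)=(TF)(\eta)$ for a smooth density $F$ that depends linearly on $P$. This function of $\eta$ is smooth, so its Taylor error is $O(h^q)$, which implies the same bound. ∎

## Appendix B. Proof of Lemma 3.5

We adapt the smallest-ball separator of [10], applied repeatedly as in [5]. The classes are removed one at a time, together with their assigned points. At each stage, a *terminal* is a remaining point of $F$, or a remaining cell adjacent to a removed cell. We maintain two invariants: there are finitely many terminals, and a point remains exactly when all cells containing it remain.

Every remaining cell contains a terminal. To see this, take a point of $F$ in the cell. If the point has been removed, descend through the cells containing it until the next one is removed. The last cell reached is a terminal.

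If fewer than $H$ terminals remain, everything that remains forms the last class. Otherwise, let $B(\xi,R)$ be a smallest closed ball containing at least $H$ terminals. Then $B(\xi,2R)$ contains at most $CH$ terminals. Indeed, each terminal of diameter at most $R/4$ lies in one of $C$ balls of radius $R/2$, and only $C$ larger cells fit into $B(\xi,2R)$.

Choose $t\in(R,2R)$ uniformly at random. Almost surely, no point of $F$ lies on the boundary of $B(\xi,t)$. The new class consists of the remaining cells and points contained in this ball. This preserves the second invariant and ensures property 1.

If a cell of side $h$ in the new class is adjacent to a cell that still remains, then $t$ lies within $C2^Kh$ of the distance from $\xi$ to its center. This event has probability at most $C2^Kh/R$. The remaining cells of side $h$ are disjoint and each contains a terminal, so at most $C\min\{H,(R/h)^D\}$ of them lie in $B(\xi,2R)$. The expected number of cells in the new class with a remaining neighbor is therefore at most
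$$
C2^K\sum_h\frac hR\min\{H,(R/h)^D\}\le C2^KH^{1-1/D}.
$$

Each cell has at most $C2^{KD}$ neighbors. Put $A=C2^{K(D+1)}$. For a suitable $t$, the cells just counted and their remaining neighbors together number at most $AH^{1-1/D}$.

If $H\ge(2A)^D$, the stage removes at least $H$ terminals and creates at most $H/2$. Since there are initially $|F|$ terminals, there are at most $2|F|/H$ stages before the last class.

A boundary cell of a class either was a terminal when the class was formed or has a neighbor that remained at that stage. This gives property 2. Every boundary cell is counted at some stage among the at most $AH^{1-1/D}$ cells above, which gives property 3. ∎
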